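\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Id}{\mathbb I}
\newcommand{\ii}{\mathbf i}
\newcommand{\id}{\mathsf{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Random Graph Matching under Low-Rank Corruption:\\ A Computational Threshold at Half the Rank}
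\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the latent permutation between two $n\times n$ Gaussian Wigner matrices with constant correlation $\rho$, after an adversary has added to each a symmetric matrix of rank at most $r$. Such a perturbation may be arbitrarily large and may change every entry. The principal minor corruptions of \cite{Li24} are a special case. We give a polynomial-time algorithm that mismatches $O(r/\rho)$ vertices whenever $r\le c\rho n$. No estimator can guarantee fewer than $r$ errors, and rank $C\rho n$ can erase all information about the permutation.

When $\rho=1$ and one matrix is corrupted with rank $\epsilon n$, we find a sharp threshold at half of the statistical limit. Correlation can be detected for every $\epsilon<1$. For $\epsilon<\frac12$, detection and weak recovery take polynomial time. For $\epsilon>\frac12$, an explicit adversary defeats all polynomial tests of degree $n^{1/50}$. Both sides of the threshold come from the Cayley transform, which turns a bound on rank into a bound on trace norm.
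\end{abstract}

\section{Introduction}

Graph matching asks for the vertex correspondence under which two correlated networks line up. We work with its dense Gaussian model. A \emph{GOE matrix} is a symmetric $n\times n$ matrix with independent entries $\mathcal N(0,1/n)$ above the diagonal and $\mathcal N(0,2/n)$ on it.

\begin{defn}[Correlated Gaussian Wigner matrices]\label{def-model}
Fix a constant $\rho\in(0,1]$. Let $A,Z$ be GOE matrices and let $\pi_*$ be a uniform permutation of $[n]$, all independent. Define $B$ by $B_{\pi_*(i),\pi_*(j)}=\rho A_{i,j}+\sqrt{1-\rho^2}\,Z_{i,j}$.
\end{defn}

Ding and Li \cite{DL22} recover $\pi_*$ from $(A,B)$ in polynomial time. Li \cite{Li24} showed that this remains possible after an adversary rewrites a principal minor of size $o(n/(\log n)^{20})$ in each matrix. A perturbation supported on an $r\times r$ minor is small in two different ways: it leaves most entries alone, and it has rank at most $r$. The defense in \cite{Li24} is spectral, but it relies on the first property, since it deletes suspicious rows and starts from uncorrupted seed vertices. We ask whether the second property is enough.
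\begin{quote}
\emph{Can two matrices be matched when no entry can be trusted, and all that is known about the corruption is its rank?}
\end{quote}
Besides principal minors, this covers the rewriting of all entries at $r/2$ vertices, as well as additive community effects, degree effects and latent factors of any strength.

\begin{defn}[Rank-corrupted matrices]\label{def-corrupted}
An adversary of rank $r$ sees $(A,B,\pi_*)$, may toss coins, and outputs $(A',B')=(A+E,B+F)$, where $E,F$ are real symmetric matrices of rank at most $r$. The adversary is \emph{one-sided} if $E=0$.
\end{defn}

Let $d(\sigma,\pi)=\#\{i:\sigma(i)\ne\pi(i)\}$ and $\ov(\sigma,\pi)=1-d(\sigma,\pi)/n$. We write ``whp'' for ``with probability $1-o(1)$''. Our first result answers the question affirmatively.

\begin{thm}\label{thm-recovery}
For every constant $\rho\in(0,1]$ the following hold.
\begin{enumerate}
\item[(1)] Algorithm~\ref{alg-matching} runs in polynomial time. Against every adversary of rank $r\le\rho n/2000$, its output satisfies $d(\widehat\pi,\pi_*)\le44r/\rho$ whp.
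\item[(2)] For every integer $r\le n/2$ there is a one-sided adversary of rank $r$ against which every estimator has $d(\widehat\pi,\pi_*)\ge r$ with probability at least $\frac12$.
\item[(3)] If $\rho<1$ and $\epsilon>\frac1\pi\log\frac{1+\rho}{1-\rho}$ is a constant, then some adversary of rank $\epsilon n$ makes $A',B',\pi_*$ independent, up to $o(1)$ in total variation.
\end{enumerate}
\end{thm}

So for fixed $\rho$ the optimal error is $\Theta(r)$. The largest tolerable rank is of order $\rho n$, with absolute constants.

Our second result locates the point at which efficient methods break down against a one-sided adversary. A \emph{null pair} is a pair $(A,B')$ in which $A$ is a GOE matrix and $B'$ is any random symmetric matrix independent of $A$. \emph{Detection} means accepting the output of every adversary whp and rejecting every null pair whp. \emph{Weak recovery} means achieving $\ov(\widehat\pi,\pi_*)\ge\delta$ whp for some constant $\delta>0$.

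\begin{thm}\label{thm-gap}
Let $\rho\in(0,1]$ and $\epsilon>0$ be constants, and consider one-sided adversaries of rank $\epsilon n$.
\begin{enumerate}
\item[(1)] If $\epsilon<\frac{\rho}{4-2\rho}$, then Algorithm~\ref{alg-weak} achieves detection and weak recovery in polynomial time.
\item[(2)] If $\epsilon<1-C_0\sqrt{1-\rho^2}/\rho$, where $C_0$ is an absolute constant, then exhaustive search achieves detection.
\item[(3)] If $\epsilon>\frac12$, there are an adversary, with output law $\Pb$, and a null pair, with law $\Qb$, such that:
\begin{enumerate}
\item[(a)] uniformly over real polynomials $\Psi$ of degree at most $n^{1/50}$ in the entries of $(A,B')$,
\[
|\E_\Pb\Psi-\E_\Qb\Psi|\le o(1)\cdot\Big(\sqrt{\Var_\Pb\Psi}+\sqrt{\Var_\Qb\Psi}\Big);
\]
\item[(b)] under $\Pb$, exhaustive search achieves $\ov(\widehat\pi,\pi_*)=1-o(1)$ whp. Moreover, any weak recovery algorithm for $\Pb$ yields, with polynomial extra time, a test between $\Pb$ and $\Qb$ with error $o(1)$.
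\end{enumerate}
\end{enumerate}
\end{thm}

At $\rho=1$ the bounds in (1) and (3) meet at $\epsilon=\frac12$, while the statistical threshold for detection is $\epsilon=1$. The gap persists when $\rho$ is close to $1$. A principal minor has no such effect. If it has size $\epsilon n$ with $\epsilon<1$ and lies in one matrix, then guessing $O(\log n)$ pairs of untouched rows produces a list containing $\pi_*$ in quasi-polynomial time.

\subsection{Related works}

{\em Random graph matching.} The information threshold of the uncorrupted model is determined in \cite{WXY22}. The spectral method of \cite{FMWX23}, which has a resolvent representation, succeeds when $\rho\to1$ fast enough, and \cite{DL22} handles every constant $\rho$. For worst-case dense inputs, additive approximation takes quasi-polynomial time \cite{AFK02}, or polynomial time if the VC dimension is bounded \cite{DGNN26}. Low rank also appears in geometric matching (see \cite{NSX26} and its references), where it describes the signal. We know of no earlier work in which it describes the adversary.

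{\em Robust algorithms.} Principal minor corruption was studied for approximate message passing in \cite{IS25,IS26} and was brought to graph matching in \cite{Li24}, which is the closest work to ours. Ameen and Hajek \cite{AH23} give information-theoretic results for graphs with corrupted vertices. All these models leave many entries intact.

{\em Low-degree polynomials.} Bounds such as Theorem~\ref{thm-gap}(3a) are the customary evidence for average-case hardness \cite{KWB22}. For dense graph matching they were known when $\rho\to0$ \cite{DDL23}, whereas ours holds even at $\rho=1$. Our proof uses orthogonal invariance, in the spirit of \cite{KMW24}, and conditioning on a good event, as in \cite{BAH22}. Such a bound does not exclude all polynomial-time algorithms, and counterexamples to the general heuristic are known, including ones based on eigenvectors \cite{CL26}. Throughout, ``computational threshold'' is meant in the low-degree sense.

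\subsection{Notations}

For an $n\times n$ complex matrix $X$, let $\tau(X)=\frac1n\tr X$ and $\|X\|_p=\tau((X^*X)^{p/2})^{1/p}$. Let $\|X\|_\infty$ be the operator norm. These norms increase with $p$ and satisfy H\"older's inequality. We call $X$ \emph{$\eta$-sparse} if it has at most $\eta n^2$ nonzero entries. For $\Omega\subset[n]^2$, the matrix $X_\Omega$ agrees with $X$ on $\Omega$ and vanishes elsewhere.

The identity matrix is $\Id$, and $\Id_I$ is the diagonal projection onto $I\subset[n]$. The permutation matrix $P_\sigma$ has its ones at the positions $(i,\sigma(i))$. The \emph{counting function} of a real symmetric matrix maps $x$ to the number of its eigenvalues in $(-\infty,x]$. The orthonormal polynomials $f_k$ of the semicircle law on $[-2,2]$ are given by $\sum_{k\ge0}t^kf_k(x)=(1-xt+t^2)^{-1}$. We write $\ii=\sqrt{-1}$, and $c,C$ for positive constants that may change from line to line.

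We use the following concentration inequality \cite[Sections~2.3 and~4.4]{AGZ10}. Let $G$ be a real function of one or two independent GOE matrices, or of a Haar element of $SO(n)$. If $G$ is $L$-Lipschitz for $\|\cdot\|_2$, then
\begin{equation}\label{eq-conc}
\Pr(|G-\E G|>t)\le2\exp(-cn^2t^2/L^2).
\end{equation}
This also holds on $O(n)$ when $G$ is a polynomial of degree less than $n$, because $G$ then has the same mean on both components.

\section{Algorithms and discussions}\label{sec-alg}

\subsection{Overview of our algorithm}

\hspace{\parindent}{\bf Step 1: Preprocessing.} We replace $A',B'$ by their Cayley transforms. These are unitary, so the corruption becomes small in trace norm however large it was.

{\bf Step 2: Initialization.} As in \cite{DL22,Li24}, we enumerate a constant number of seed pairs. Here every seed is corrupted, so we ask little of the seeds. They only need to cut the $n^2$ candidate pairs down to a small constant fraction.

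{\bf Step 3: Convex subroutine.} We relax permutations to random matrices that are supported on candidate pairs and are contractions on average.

{\bf Step 4: Finishing and rounding.} We round the relaxation and improve the result by repeated linear assignment.

\subsection{Preprocessing}

Define
\[
\phi(x)=\frac{\sqrt2\,x-\ii}{\sqrt2\,x+\ii},\qquad\gamma=\frac{\rho}{2-\rho}.
\]
Applying $\phi$ to eigenvalues, set $U=\phi(A)$, $W=\phi(B)$, $U'=\phi(A')$ and $W'=\phi(B')$. All four matrices are symmetric and unitary.

\begin{lemma}\label{lem-cayley}
(1) For real symmetric $M,M'$, the matrix $\phi(M)-\phi(M')$ has the same rank as $M-M'$, and $\|\phi(M)-\phi(M')\|_2\le3\|M-M'\|_2$. If this rank is at most $\epsilon n$, then
\[
\|\phi(M)-\phi(M')\|_1\le2\epsilon,\qquad\|\phi(M)-\phi(M')\|_2\le2\sqrt\epsilon .
\]
(2) If $\pi_*=\id$, then $\tau(U)\to0$, $\tau(W)\to0$ and $\tau(U^*W)\to\gamma$ in probability.
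\end{lemma}

\begin{proof}
With $z=\ii/\sqrt2$ we have $\phi(M)-\phi(M')=2z(M+z)^{-1}(M-M')(M'+z)^{-1}$. The left side has operator norm at most $2$. This gives (1).

Taking $t=z$ in the generating function of the $f_k$ gives
\begin{equation}\label{eq-cheb}
\phi=-\sum_{k\ge1}(\ii/\sqrt2)^kf_k,
\end{equation}
uniformly near $[-2,2]$. The pair $(A,B)$ converges in moments to a semicircular pair with covariance $\rho$, for which the mixed moment of $f_k$ and $f_l$ is $\rho^k\mathbf 1_{k=l}$ (see \cite{NS06}). Also $\|A\|_\infty,\|B\|_\infty\to2$. Hence $\tau(U),\tau(W)\to0$ and $\tau(U^*W)\to\sum_{k\ge1}(\rho/2)^k=\gamma$.
\end{proof}

\subsection{Initialization}

The algorithm has a constant parameter $\lambda\in(0,1)$. Let $\eta=\eta(\lambda)$ be given by Lemma~\ref{lem-good} below, and let $K=\lceil100/(\eta\lambda^3)\rceil$. Obtain $\widetilde U$ from $U'$ by zeroing the entries with $|U'_{i,j}|^2>1/(\eta n)$. For each list $(u_1,v_1),\dots,(u_k,v_k)\in[n]^2$ with $0\le k\le K$, repetitions allowed, define
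\begin{equation}\label{eq-mask}
s(i,v)=\frac nK\sum_{t\le k}\re\big(\overline{\widetilde U_{i,u_t}}\,W'_{v,v_t}\big),\qquad\Sigma=\{(i,v):s(i,v)\ge\lambda/2\}.
\end{equation}
Let $\mathcal S$ be the family of the resulting sets $\Sigma$ that satisfy $|\Sigma|\le\eta n^2$. The score $s$ is a constant-size form of the exhaustive sampling of \cite{AFK02}.

\subsection{Convex subroutine}

\begin{defn}\label{def-relaxed}
A \emph{relaxed matching} is a random pair $(X,Y)$ of real $n\times n$ matrices whose law is a mixture of centered Gaussian laws indexed by $(\Sigma,\Sigma')\in\mathcal S^2$. Under the component $(\Sigma,\Sigma')$, we require that $X$ is supported on $\Sigma$, that $Y$ is supported on $\Sigma'$, and that
\begin{equation}\label{eq-contraction}
\E XX^\top,\ \E X^\top X,\ \E YY^\top,\ \E Y^\top Y\preceq\Id .
\end{equation}
\end{defn}

The constraints \eqref{eq-contraction} are those of the noncommutative Grothendieck relaxation \cite{NRV14}. Put $T'(X,Y)=\re\tau(U'^*XW'Y^\top)$. With $(\widetilde X,\widetilde Y)$ an independent copy of $(X,Y)$, define
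\[
\val=\E\,T'(X,Y),\qquad\col=\E\,\tau(X\widetilde X^\top)^2=\frac1{n^2}\sum_{e,e'\in[n]^2}(\E X_eX_{e'})^2,\qquad Q_{i,v}=\E X_{i,v}^2 .
\]
By \eqref{eq-contraction}, the row and column sums of $Q$ are at most $1$.

Take as variables the weight of each component and its covariance matrix multiplied by that weight. Relaxed matchings then form the feasible set of a semidefinite program of size $n^{O(K)}$. On this set $\val$ is linear and $\col$ is a convex quadratic.

\subsection{Formal description of the algorithms and running time analysis}

\begin{algo}[Matching]\label{alg-matching}
The input is $(A',B',\rho)$. Set $\lambda=\gamma/1000$.
\begin{enumerate}
\item Find a relaxed matching that maximizes $\val$.
\item The pairs with $Q_{i,v}>2/3$ form a partial matching. Extend it to a permutation $\sigma_0$.
\item For $t=1,\dots,\lceil\log_2n\rceil$, let $\sigma_t$ maximize $T'(P_\sigma,P_{\sigma_{t-1}})$ over permutations $\sigma$. Output the last one.
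\end{enumerate}
\end{algo}

\begin{algo}[Detection and weak recovery]\label{alg-weak}
The input is $(A,B',\rho,\epsilon)$. Set $\beta=\gamma-2\epsilon$, $\lambda=\beta^2/200$ and $\delta=\beta^4/128$.
\begin{enumerate}
\item Reject if no relaxed matching has $\val\ge\beta/2$. Otherwise accept, and find one that minimizes $\col$ subject to $\val\ge\beta/2$.
\item Form the bipartite graph $\{(i,v):Q_{i,v}\ge\delta\}$. Each non-isolated vertex independently picks a uniform incident edge. Output a permutation that contains all edges picked by both endpoints.
\end{enumerate}
\end{algo}

The last step of Algorithm~\ref{alg-matching} is a projected power iteration (see \cite{ABT22}). Minimizing $\col$ is the minimum-norm device of list-decodable regression \cite{KKK19,RY20}.

Each algorithm solves at most two convex programs of size $n^{O(K)}$ and $O(\log n)$ linear assignment problems. Since $K$ is a constant, both run in polynomial time. We treat the convex programs as solved exactly. The inequalities in which we use their solutions have constant slack, so accuracy $o(1)$ suffices.

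\section{Analysis of the algorithms}\label{sec-analysis}

Throughout this section we relabel so that $\pi_*=\id$. We write $\epsilon_1=\rank(E)/n$ and $\epsilon_2=\rank(F)/n$. The clean counterpart of $T'$ is $T(X,Y)=\re\tau(U^*XWY^\top)$.

\subsection{Heuristics}

For fixed orthogonal $X,Y$ we have $T(X,Y)\approx\gamma\,\tau(X)\tau(Y)$ except with probability $e^{-cn^2}$. This cannot hold for all orthogonal matrices at once, since one of them aligns the eigenvectors of $A$ and $B$. Sparse matrices have only $\eta n^2$ degrees of freedom, so for them a union bound does apply. It covers all supports simultaneously, so it does not matter that the sets $\Sigma$ are computed from corrupted data. Finally, trace norm and operator norm are dual, so the corruption moves the objective by only $O(r/n)$.

\subsection{Proof of the algorithmic results}

The next three lemmas are proved in Appendix~\ref{app-analysis}. The first concerns only the clean matrices.

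\begin{lemma}\label{lem-good}
For every $\lambda\in(0,1)$ there is $\eta\in(0,1)$ such that whp the following hold.
\begin{enumerate}
\item[(1)] For all real $\eta$-sparse $X_1,X_2,Y_1,Y_2$,
\[
\big|T(X_1X_2^\top,Y_1Y_2^\top)-\gamma\,\tau(X_1X_2^\top)\tau(Y_1Y_2^\top)\big|\le\lambda\|X_1\|_8\|X_2\|_8\|Y_1\|_8\|Y_2\|_8 .
\]
\item[(2)] $\|U_\Omega\|_2,\|W_\Omega\|_2\le\lambda$ whenever $|\Omega|\le\eta n^2$.
\item[(3)] For all permutations $\sigma,\sigma'$ with $m=d(\sigma,\id)\le n/4$ and $m'=d(\sigma',\id)$,
\[
n\,T(P_{\sigma'}-\Id,P_\sigma)\le-\gamma m'/2+\gamma m/8 .
\]
\end{enumerate}
Item (1) also holds whp with $(W,\gamma)$ replaced by $(U,1)$, or by $(W_0,0)$ for a deterministic unitary $W_0$. In the last case the probability bound does not depend on $W_0$.
\end{lemma}

\begin{lemma}\label{lem-complete}
On the event of Lemma~\ref{lem-good}, there are $I,J\subset[n]$ such that $(\xi\Id_I,\xi\Id_J)$, with $\xi\sim\mathcal N(0,1)$, is a relaxed matching with $\val\ge\gamma-2(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2-8\lambda$.
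\end{lemma}

\begin{lemma}\label{lem-sound}
Every relaxed matching satisfies $\E\|X\|_8\|Y\|_8\le4$ and $|\val-\E\,T(X,Y)|\le2\epsilon_1+2\epsilon_2$.
\end{lemma}

Combining Lemma~\ref{lem-sound} with Lemma~\ref{lem-good}(1) for $X_2=Y_2=\Id$, we see that whp every relaxed matching has
\begin{equation}\label{eq-upper}
\val\le\gamma\,\E[\tau(X)\tau(Y)]+2\epsilon_1+2\epsilon_2+4\lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-recovery}(1)]
Since $\gamma\ge\rho/2$, we have $\epsilon_1,\epsilon_2,\lambda\le\gamma/1000$. By Lemma~\ref{lem-complete} the maximizer has $\val\ge0.984\gamma$, so \eqref{eq-upper} gives $\E[\tau(X)\tau(Y)]\ge0.976$. As $\E\tau(Y)^2\le\E\|Y\|_2^2\le1$, Cauchy--Schwarz yields
\[
\frac1n\sum_iQ_{i,i}\ge\E\tau(X)^2\ge0.95 .
\]
Each $Q_{i,i}$ is at most $1$, so at most $0.15n$ of them are at most $2/3$. Writing $m_t=d(\sigma_t,\id)$, we get $m_0\le n/4$.

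Suppose $m_{t-1}\le n/4$. We use the optimality of $\sigma_t$, then Lemma~\ref{lem-cayley}(1) with $\|P_{\sigma_t}-\Id\|_\infty\le2$, and then Lemma~\ref{lem-good}(3):
\[
0\le nT'(P_{\sigma_t}-\Id,P_{\sigma_{t-1}})\le nT(P_{\sigma_t}-\Id,P_{\sigma_{t-1}})+8r\le-\frac{\gamma m_t}2+\frac{\gamma m_{t-1}}8+8r .
\]
So $m_t\le m_{t-1}/4+16r/\gamma\le n/4$. The final error is therefore at most $1/n+43r/\rho$. This is at most $44r/\rho$ if $r\ge1$, and it forces zero error if there is no corruption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-gap}(1)]
The hypothesis says that $\beta>0$. For a null pair, condition on $B'$ and apply Lemma~\ref{lem-good}(1) with $W_0=W'$. Whp every relaxed matching has $\val\le4\lambda<\beta/2$, and we reject. For a corrupted pair we have $\epsilon_1=0$. Lemma~\ref{lem-complete} then supplies a relaxed matching $(\xi\Id_I,\xi\Id_J)$ with $\val\ge\beta-8\lambda>\beta/2$, and we accept.

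Let $(X,Y)$ be the minimizer found by the algorithm, and put $M=\E[X^\top UY]$. Since $\val=\re\tau(M^*W')$ and $W'$ is unitary, $\|M\|_2\ge\beta/2$. On the other hand, Lemma~\ref{lem-good}(1) for $(U,1)$ and Lemma~\ref{lem-sound} give
\[
\|M\|_2^2=\E\re\tau\big(U^*(X\widetilde X^\top)U(Y\widetilde Y^\top)^\top\big)\le\E\big[\tau(X\widetilde X^\top)\tau(Y\widetilde Y^\top)\big]+16\lambda\le\sqrt{\col}+16\lambda .
\]
The last step uses $\E\tau(Y\widetilde Y^\top)^2\le(\E\|Y\|_2^2)^2\le1$. Hence $\col\ge\beta^4/64=2\delta$.

Now $\col$ is a squared Euclidean norm of the second moment matrix of $X$, and we minimized it over a convex set containing $(\xi\Id_I,\xi\Id_J)$. The first-order condition in that direction reads $\E\tau(X\Id_I)^2\ge\col$. Therefore
\[
\frac1n\sum_iQ_{i,i}\ge\E\tau(X\Id_I)^2\ge2\delta,
\]
and at least $\delta n$ indices have $Q_{i,i}\ge\delta$. The graph in Step~2 has degrees at most $1/\delta$. Its edges $(i,i)$ are disjoint, so they are kept independently, each with probability at least $\delta^2$. Thus $\ov(\widehat\pi,\pi_*)\ge\delta^3/2$ whp.
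\end{proof}

\begin{remark}
For principal minors, one more step gives exact recovery as in \cite{Li24}. Suppose $E,F$ are supported on minors of size $\epsilon n$, with $\epsilon\le\rho^2/2000$. Match each $i$ to the $v$ that maximizes $\sum_j\sgn(A'_{i,j}B'_{v,\widehat\pi(j)})$. By Theorem~\ref{thm-recovery}(1), this sum is within $92\epsilon n/\rho\le0.05\rho n$ of the same sum for $(A,B,\pi_*)$. Whp, uniformly in $i$ and $v$, the latter is $(\frac2\pi\arcsin\rho+o(1))n$ for $v=\pi_*(i)$ and $o(n)$ otherwise. So the result is $\pi_*$.
\end{remark}

\section{Lower bounds and the computational gap}\label{sec-lower}

\subsection{Information-theoretic bounds}

We need a converse to eigenvalue interlacing, which goes back to Thompson \cite{Tho76}.

\begin{lemma}\label{lem-interlace}
Let $M,\Lambda$ be real symmetric matrices whose counting functions differ by at most an integer $k$ everywhere. Then some real symmetric $M'$ with the spectrum of $\Lambda$ has $\rank(M-M')\le2k$.
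\end{lemma}

\begin{proof}
Call the counting functions $N_0,N_1$, and let $N_{s,t}=\min\{\max\{N_1,N_0-s\},N_0+t\}$ for $0\le s,t\le k$. These are counting functions, with $N_{0,0}=N_0$ and $N_{k,k}=N_1$. Raising $s$ or $t$ by one moves $N_{s,t}$ by at most one, in a fixed direction. So the new spectrum interlaces the old one, and any such spectrum is reached by a real symmetric perturbation of rank at most one \cite[Section~4.3]{HJ13}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-recovery}(2)]
Let $\omega$ be a product of $r$ disjoint transpositions, and let $\Delta=P_\omega BP_\omega^\top-B$. Write $\Delta=\Delta_+-\Delta_-$ for its positive and negative parts. The quadratic form of $\Delta$ vanishes on the fixed space of $P_\omega$, which has dimension $n-r$. So $\rank\Delta_+\le r$, and the adversary may output $B'=B+\Delta_+$.

Replacing $(B,\pi_*)$ by $(P_\omega BP_\omega^\top,\omega\circ\pi_*)$ preserves the law of $(A,B,\pi_*)$. It also leaves $B'$ unchanged, because $P_\omega BP_\omega^\top+\Delta_-=B+\Delta_+$. Hence $d(\widehat\pi,\pi_*)$ and $d(\widehat\pi,\omega\circ\pi_*)$ have the same law. Their sum is at least $2r$, and the claim follows.
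\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-recovery}(3)]
Work in the labelling in which $\pi_*=\id$. The matrices $G_\pm=(A\pm B)/\sqrt{2(1\pm\rho)}$ are independent GOE matrices. Write $G_\pm=V_\pm\Lambda_\pm V_\pm^\top$, with $\Lambda_\pm$ diagonal and $V_\pm$ Haar and independent of $\Lambda_\pm$.

The semicircle density at $x$ is at most $1/(\pi|x|)$. So whp the counting functions of $\Lambda_\pm$ and $\sqrt{1\pm\rho}\,\Lambda_\pm$ differ by at most $(\frac1{2\pi}|\log(1\pm\rho)|+o(1))n$. Lemma~\ref{lem-interlace} gives $M_\pm$, depending only on $\Lambda_\pm$ and having its spectrum, such that whp
\[
\rank\big(M_\pm-\sqrt{1\pm\rho}\,\Lambda_\pm\big)\le\big(\tfrac1\pi|\log(1\pm\rho)|+o(1)\big)n .
\]
The matrices $G'_\pm=V_\pm M_\pm V_\pm^\top$ are again independent GOE matrices. Hence so are $(G'_++G'_-)/\sqrt2$ and $(G'_+-G'_-)/\sqrt2$, whatever the value of $\pi_*$. Whp these differ from $A$ and $B$ by rank at most $\epsilon n$. The adversary outputs them in that case, and does nothing otherwise.
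\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-gap}(2)]
By \cite[Theorem~1]{APS17}, there is an absolute constant $C_1$ with the following property. For every deterministic symmetric $M$, the expected number of eigenvalues of $M-A$ in an interval of length $l$ is at most $C_1ln$.

Put $C_0=12C_1$, and choose $t>0$ with $t\ge3\sqrt{1-\rho^2}/\rho$ and $4C_1t<1-\epsilon$. Take a Lipschitz function $\psi$ with $\mathbf 1_{[-t,t]}\le\psi\le\mathbf 1_{[-2t,2t]}$, and consider
\[
\max_\sigma\ \tau\big(\psi(\rho^{-1}P_\sigma B'P_\sigma^\top-A)\big).
\]
For a corrupted pair and $\sigma=\pi_*$, the argument of $\psi$ is $\rho^{-1}\sqrt{1-\rho^2}\,Z$ plus a matrix of rank at most $\epsilon n$. Since $\|Z\|_\infty\le3$ whp, the statistic is at least $1-\epsilon$. For a null pair, condition on $B'$. Each term has mean at most $4C_1t$. By \eqref{eq-conc} and a union bound over the $n!$ permutations, the maximum is at most $4C_1t+o(1)$ whp.
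\end{proof}

\subsection{The hard instance}

At $\rho=1$ our algorithm rests on the inequality $\re\tau(U^*W')\ge1-2\epsilon$, which is tight when $U^*W'$ is a reflection. We therefore reflect half of the dimensions, in a random position. This turns out to remove the correlation between \emph{every} low-degree function of the first matrix and \emph{every} such function of the second. The two matrices then generate nearly orthogonal algebras in the sense of \cite{Pop83}, although they are far from free.

Fix $\epsilon>\frac12$ and $0<\kappa<\min\{\epsilon-\frac12,\frac1{400}\}$. Constants may now depend on $\kappa$. Write $B=VaV^\top$, with $a$ diagonal and $V$ Haar and independent of $a$. Let $S$ be an independent, uniformly rotated copy of a diagonal sign matrix with $\lfloor n/2\rfloor$ entries equal to $-1$. With a diagonal square root, put
\[
u=\phi(a),\qquad w=u^{1/2}Su^{1/2}.
\]
Then $\rank(w-u)\le n/2$. As $w$ is symmetric and unitary, its real and imaginary parts commute. So $w$ has a real orthonormal eigenbasis.

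To return to bounded real matrices, define a continuous function $h$ on the unit circle. Let $h(e^{\ii t})=-\cot(t/2)/\sqrt2$ for $\kappa\le|t|\le\pi$, and let $h$ be affine in $t$ on $[-\kappa,\kappa]$. Then $\phi(h(e^{\ii t}))=e^{\ii t}$ for $\kappa\le|t|\le\pi$. Let $\nu$ be the image of the uniform law under $h$, and let $\Lambda$ be the deterministic diagonal matrix of the $j/n$-quantiles of $\nu$.

\begin{defn}\label{def-unbiased}
Real symmetric matrices $a,b$ are \emph{$(D,\theta)$-unbiased} if there are matrices $x_0=\Id,x_1,\dots,x_{2D}$ with the following properties. For $1\le k\le D$, the matrices $x_k$ and $x_{D+k}$ are real polynomials of degree exactly $k$ in $a$ and in $b$, respectively. For all $j\ne k$,
\[
\tau(x_j^2)=1,\qquad|\tau(x_jx_k)|\le\theta,\qquad\|x_j\|_\infty^2\le\theta\sqrt n .
\]
\end{defn}

\begin{lemma}\label{lem-unbiased}
Let $D=\lfloor n^{1/50}\rfloor$. There is an event $\mathcal G$ of probability $1-o(1)$, depending only on $(a,S)$, on which some real symmetric $b=b(a,S)$ satisfies the following. It has the spectrum of $\Lambda$, it obeys $\rank(\phi(b)-w)\le\kappa n$, and $a,b$ are $(D,CD^4n^{-0.19})$-unbiased.
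\end{lemma}

The proof is in Appendix~\ref{app-unbiased}. On $\mathcal G$ we have $\rank(b-a)=\rank(\phi(b)-u)\le\epsilon n$. Our adversary outputs $B'=VbV^\top$ on $\mathcal G$ and $B'=B$ otherwise. This defines $\Pb$. Under $\Qb$, we let $B'$ be a uniformly rotated copy of $\Lambda$ that is independent of $A$.

The main step is the following statement about fixed matrices, which is proved in Section~\ref{subsec-prop}.

\begin{proposition}\label{prop-low}
Let $a,b$ be $(D,\theta)$-unbiased, with $D^4\theta=o(1)$. Let $V,V'$ be Haar on $O(n)$ and let $\Pi$ be a uniform permutation matrix, all independent. For a real polynomial $\Psi$ of degree at most $D$, put $\Psi_0(V',V)=\Psi(V'aV'^\top,VbV^\top)$. Then
\[
|\E\Psi_0(\Pi V,V)-\E\Psi_0(V',V)|\le CD^4\theta\,\big(\E\Psi_0(V',V)^2\big)^{1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-gap}(3a)]
First let $\rho=1$. Under $\Pb$ we then have $A=\Pi B\Pi^\top$, where $\Pi=P_{\pi_*}$ is independent of $(a,V,S)$. We may assume that $\E_\Qb\Psi=0$. Let $m(a)$ and $v(a)$ be the conditional first and second moments of $\Psi$ under $\Qb$, given that $A$ has spectrum $a$.

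Since $D^8n^{-0.19}\le n^{-0.03}$, Lemma~\ref{lem-unbiased} and Proposition~\ref{prop-low} show that on $\mathcal G$,
\[
|\E_\Pb[\Psi\mid a,S]-m(a)|\le o(1)\sqrt{v(a)} .
\]
Also $|\E[m(a)\mathbf 1_{\mathcal G}]|=|\E[m(a)\mathbf 1_{\mathcal G^c}]|\le(\Pr(\mathcal G^c)\Var_\Qb\Psi)^{1/2}$. Together these give $|\E_\Pb[\Psi\mathbf 1_{\mathcal G}]|\le o(1)\sqrt{\Var_\Qb\Psi}$. The claim follows because, by Cauchy--Schwarz,
\[
|\E_\Pb[\Psi\mathbf 1_{\mathcal G}]-\Pr(\mathcal G)\E_\Pb\Psi|\le(\Pr(\mathcal G^c)\Var_\Pb\Psi)^{1/2}.
\]

For $\rho<1$, both laws arise from those at $\rho=1$ on replacing $A$ by $\rho A+\sqrt{1-\rho^2}Z'$, with $Z'$ an independent GOE matrix. Averaging $\Psi$ over $Z'$ preserves both means, and increases neither the degree nor the variances.
\end{proof}

The dependence survives in a fourth moment. Let $\phi_0=\phi-\int\phi\,d\nu$ and
\[
\Phi(\sigma)=-\re\tau\Big(\big(AP_\sigma\phi_0(B')P_\sigma^\top\big)^2\Big).
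\]

\begin{lemma}\label{lem-quartic}
Under $\Pb$, whp there is $\zeta\ge\rho^2/4$ with $\max_\sigma|\Phi(\sigma)-\zeta\ov(\sigma,\pi_*)^4|=o(1)$. Under $\Qb$, whp $\max_\sigma|\Phi(\sigma)|=o(1)$.
\end{lemma}

This lemma, proved in Appendix~\ref{app-quartic}, implies Theorem~\ref{thm-gap}(3b). Indeed, the maximizer of $\Phi$ has overlap $1-o(1)$. If an estimator $\widehat\pi$ has overlap at least $\delta$ whp under $\Pb$, then comparing $\Phi(\widehat\pi)$ with $\rho^2\delta^4/8$ distinguishes $\Pb$ from $\Qb$.

\subsection{Proof of Proposition~\ref{prop-low}}\label{subsec-prop}

\hspace{\parindent}{\bf Step 1: Reduction to angles.} Let $\varrho$ be an irreducible unitary representation of $O(n)$ on a space $\mathcal H_\varrho$. Let $\mathcal M_\varrho(a)\subset\mathcal H_\varrho$ be the span of the images of $a^{\otimes k}$, for $0\le k\le D$, under all equivariant maps $(\mathbb C^n)^{\otimes2k}\to\mathcal H_\varrho$.

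A polynomial of degree at most $D$ in $V'aV'^\top$ is a sum of linear functionals of the tensors $V'^{\otimes2k}a^{\otimes k}$. Decomposing into irreducibles, we see that it is a combination of the functions
\[
\chi_{\varrho,e,t}(V')=\sqrt{\dim\mathcal H_\varrho}\,\langle e,\varrho(V')t\rangle,
\]
where $e$ and $t$ run over orthonormal bases of $\mathcal H_\varrho$ and $\mathcal M_\varrho(a)$. The same holds for $b$, and the space of polynomials is closed under complex conjugation. So $\Psi_0$ is a combination of the products $\chi_{\varrho,e,t}(V')\overline{\chi_{\varrho',e',t'}(V)}$, with $t'$ in an orthonormal basis of $\mathcal M_{\varrho'}(b)$.

By Schur orthogonality, these products are orthonormal when $V',V$ are independent. When $V'=\Pi V$, a product has mean zero unless $\varrho=\varrho'$. In that case its mean has modulus $|\langle e,P_\varrho e'\rangle||\langle t,t'\rangle|$, where $P_\varrho=\E\varrho(\Pi)$ is the projection onto the permutation-invariant vectors. The trivial representation contributes equally to both expectations. By Cauchy--Schwarz, it suffices to prove that
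\begin{equation}\label{eq-goal}
\sum_{\varrho\text{ nontrivial}}\rank(P_\varrho)\cdot\dim\mathcal M_\varrho(a)\cdot c_\varrho^2\le CD^8\theta^2,
\end{equation}
where $c_\varrho$ is the maximum of $|\langle t,t'\rangle|$ over unit vectors $t\in\mathcal M_\varrho(a)$ and $t'\in\mathcal M_\varrho(b)$.

{\bf Step 2: Labelled pairings.} Fix a $\varrho$ that contributes to \eqref{eq-goal}. Let $p\in[1,D]$ be minimal such that $\varrho$ occurs in $(\mathbb C^n)^{\otimes2p}$, and realize $\mathcal H_\varrho$ inside that space. A \emph{labelled pairing} $\alpha$ is a perfect matching of $[2p]$ with a label in $\{0,\dots,2D\}$ on each pair. It defines a unit tensor
\[
t_\alpha(i_1,\dots,i_{2p})=n^{-p/2}\prod_{(\{k,l\},j)\in\alpha}(x_j)_{i_k,i_l}.
\]
Among the pairings with labels in $\{0,\dots,D\}$, let $\mathcal J$ consist of those that use the label $0$, and let $\mathcal I$ consist of the others. Define $\mathcal J',\mathcal I'$ likewise for the labels $\{0,D+1,\dots,2D\}$.

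By the first fundamental theorem for $O(n)$, equivariant maps between tensor powers are spanned by the maps that pair up indices with Kronecker deltas \cite[Section~5.3]{GW09}. Such a map sends $a^{\otimes k}$ to a multiple of a pairing of powers $a^j$ with $0\le j\le k$. Therefore
\[
\mathcal M_\varrho(a)\subset\operatorname{span}\{t_\alpha:\alpha\in\mathcal I\cup\mathcal J\},\qquad\mathcal M_\varrho(b)\subset\operatorname{span}\{t_\alpha:\alpha\in\mathcal I'\cup\mathcal J'\}.
\]
Contracting two indices is an equivariant map into $(\mathbb C^n)^{\otimes(2p-2)}$. It vanishes on $\mathcal H_\varrho$ by the minimality of $p$. Hence
\begin{equation}\label{eq-traceless}
\mathcal H_\varrho\perp t_\alpha\qquad\text{for all }\alpha\in\mathcal J\cup\mathcal J' .
\end{equation}

{\bf Step 3: Bounding the angles.} Let $\dist(\alpha,\alpha')$ be the number of labelled pairs of $\alpha$ that are not in $\alpha'$. This is a metric. The number of labelled pairings at distance $j$ from a given one is at most
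\[
\binom pj(2j-1)!!\,(2D+1)^j\le(6D^2)^j .
\]
The inner product $\langle t_\alpha,t_{\alpha'}\rangle$ factors over the cycles in the union of the two matchings. A cycle with one pair from each contributes $\tau(x_jx_k)$, which is $1$ if $j=k$ and has modulus at most $\theta$ otherwise. A cycle with $l\ge2$ pairs from each contributes at most $n^{1-l}(\theta\sqrt n)^l\le\theta^l$ in modulus. So $|\langle t_\alpha,t_{\alpha'}\rangle|\le\theta^{\dist(\alpha,\alpha')}$.

Write the Gram matrix of all the $t_\alpha$ as $\Id+R$. Put $q=24D^2\theta\le1$ and $\widehat R_{\alpha,\alpha'}=|R_{\alpha,\alpha'}|\,q^{-\dist(\alpha,\alpha')}$. The row sums of $\widehat R$ are at most $\sum_{j\ge1}4^{-j}=\frac13$. Hence both $R$ and $\widehat R$ have operator norm at most $\frac13$.

Let $t\in\mathcal M_\varrho(a)$ and $t'\in\mathcal M_\varrho(b)$ be unit vectors. Their coefficient vectors $y,y'$ with respect to the $t_\alpha$ have squared length at most $\frac32$. By \eqref{eq-traceless}, we have $(\Id+R_{\mathcal J\mathcal J})y_{\mathcal J}=-R_{\mathcal J\mathcal I}y_{\mathcal I}$, and $y'_{\mathcal J'}$ does not contribute to $\langle t',t\rangle$. Thus
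\[
\langle t',t\rangle=(y'_{\mathcal I'})^*\Big(R_{\mathcal I'\mathcal I}-\sum_{k\ge0}R_{\mathcal I'\mathcal J}(-R_{\mathcal J\mathcal J})^kR_{\mathcal J\mathcal I}\Big)y_{\mathcal I}.
\]
Each entry of the matrix in parentheses is a sum over paths from $\mathcal I'$ to $\mathcal I$. These two sets use disjoint labels, so every such path has total length at least $p$. The matrix is therefore dominated entrywise by a block of $q^p\sum_{k\ge1}\widehat R^k$, whose operator norm is at most $q^p/2$. We conclude that $c_\varrho\le q^p$.

{\bf Step 4: Summation.} For fixed $p$, the spaces $\mathcal H_\varrho$ are mutually orthogonal. So the sum of their $\rank(P_\varrho)$ is at most the number of orbits of the symmetric group on $[n]^{2p}$, which is at most $(2p)^{2p}\le(4D^2)^p$. Also $\dim\mathcal M_\varrho(a)\le(2p(D+1))^p\le(4D^2)^p$. The left side of \eqref{eq-goal} is thus at most $\sum_{p\ge1}(16D^4q^2)^p\le CD^8\theta^2$. \qed

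\section{Conclusions and open problems}

Matching dense Gaussian matrices needs no clean entries. A bound on the rank of the corruption suffices, and polynomial time tolerates the optimal order of rank. At large rank, however, the adversary can move the dependence out of all pairwise correlations and into an alternating fourth moment. There exhaustive search still finds it, and low-degree tests do not. Several questions remain.

\underline{Thresholds for $\rho<1$.} The two sides of Theorem~\ref{thm-gap} meet only at $\rho=1$, and we do not expect $\rho/(4-2\rho)$ to be optimal for smaller $\rho$. What are the statistical and computational thresholds, and do they differ for every $\rho$?

\underline{Recovery above half the rank.} For $\rho=1$ and $\frac12<\epsilon<1$, we proved that detection is possible against every one-sided adversary, but recovery only against the one we constructed. Is weak recovery always statistically possible in this range?

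\underline{Optimal error.} The bounds $r$ and $44r/\rho$ in Theorem~\ref{thm-recovery} leave open the dependence of the optimal error on $\rho$.

\appendix

\section{Supplementary proofs in Section~\ref{sec-analysis}}\label{app-analysis}

\subsection{Proof of Lemma~\ref{lem-good}}

We first show that for deterministic real $X,Y$ and $(p,q)\in\{(4,4),(2,\infty)\}$,
\begin{align}
|\E T(X,Y)-\gamma\,\tau(X)\tau(Y)|&\le o(1)\min\{\|X\|_2\|Y\|_2,\ \|X\|_1\|Y\|_\infty\},\label{eq-mean}\\
\Pr\big(|T(X,Y)-\E T(X,Y)|>t\|X\|_p\|Y\|_q\big)&\le2e^{-cn^2t^2}.\label{eq-dev}
\end{align}
The pair $(U,W)$ is symmetric, and its law is invariant under simultaneous orthogonal conjugation. So there are scalars $\alpha_1,\alpha_2$ with
\[
\E\,\overline{U_{i,j}}W_{k,l}=\alpha_1(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+\alpha_2\delta_{ij}\delta_{kl}.
\]
Consequently
\[
\E\tau(U^*XWY^\top)=n\alpha_1\tau(X)\tau(Y)+\alpha_1\tau(XY)+\alpha_2\tau(XY^\top).
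\]
By Lemma~\ref{lem-cayley}(2), we have $(n+1)\alpha_1+\alpha_2=\E\tau(U^*W)\to\gamma$ and $2\alpha_1/n+\alpha_2=\E\overline{\tau(U)}\tau(W)\to0$. So $n\alpha_1\to\gamma$ and $\alpha_2\to0$, which proves \eqref{eq-mean}. By H\"older's inequality and Lemma~\ref{lem-cayley}(1), $T(X,Y)$ is $C\|X\|_p\|Y\|_q$-Lipschitz in $(A,Z)$. Then \eqref{eq-conc} gives \eqref{eq-dev}.

The variant $(U,1)$ is the case $\rho=1$. For the variant $(W_0,0)$, \eqref{eq-mean} follows from $\E U=o(1)\Id$, and \eqref{eq-dev} is unchanged.

{\em Item (1).} Fix four supports of size $k=\lfloor\eta n^2\rfloor$. For each, take a $\frac18$-net, of size at most $17^k$, of the $\|\cdot\|_8$-unit ball of the matrices with that support. The expression to be bounded is $4$-linear, so its supremum over the balls is at most twice its maximum over the nets. Note that $\|X_1X_2^\top\|_4\le\|X_1\|_8\|X_2\|_8$. By \eqref{eq-mean} and \eqref{eq-dev}, a given quadruple of net points exceeds $\lambda/2$ with probability at most $2e^{-c\lambda^2n^2}$. The number of quadruples, over all supports, is at most
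\[
\Big(\tbinom{n^2}{k}17^k\Big)^4\le\exp\big(4\eta\log(17e/\eta)\,n^2\big).
\]
A union bound succeeds when $\eta$ is small in terms of $\lambda$.

{\em Item (2).} The norm $\|U_\Omega\|_2$ is the supremum of $\re\tau(U^*X)$ over complex $X$ supported on $\Omega$ with $\|X\|_2\le1$. Each such variable has mean $o(1)$ and is $3$-Lipschitz in $A$. The same net argument applies, now in real dimension $2k$. The proof for $W$ is identical.

{\em Item (3).} We may assume $m'>0$. The matrix $X=P_{\sigma'}-\Id$ has $\tau(X)=-m'/n$, $\|X\|_1\le2m'/n$ and $\|X\|_2^2=2m'/n$. Since $\tau(P_\sigma)\ge\frac34$, \eqref{eq-mean} gives $n\E T(X,P_\sigma)\le-\frac58\gamma m'$ for large $n$. By \eqref{eq-dev}, $nT(X,P_\sigma)$ exceeds its mean by $\gamma(m+m')/8$ with probability at most $2e^{-c\gamma^2n(m+m')}$. There are at most $n^{m+m'}$ pairs $(\sigma,\sigma')$ with given $m,m'$, so a union bound finishes the proof. \qed

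\subsection{Proof of Lemma~\ref{lem-complete}}

Let $H_{i,j}=\re(\overline{U'_{i,j}}W'_{i,j})$, and write $H(I,J)=\sum_{i\in I,j\in J}H_{i,j}=nT'(\Id_I,\Id_J)$. The matrix $H$ is symmetric, and each of its rows has $\ell_1$-norm at most $1$. Lemma~\ref{lem-good}(1) and Lemma~\ref{lem-cayley}(1) give
\[
H([n],[n])\ge(\gamma-\lambda-2\epsilon_1-2\epsilon_2)n .
\]
Let $\Omega$ be the set of entries that were zeroed to form $\widetilde U$. Since $\sum_{i,j}|U'_{i,j}|^2=n$, we have $|\Omega|\le\eta n^2$. By Lemma~\ref{lem-good}(2) and Lemma~\ref{lem-cayley}(1),
\[
\frac1n\sum_{(i,j)\in\Omega}|H_{i,j}|\le\|U'_\Omega\|_2\|W'_\Omega\|_2\le(\lambda+2\sqrt{\epsilon_1})\min\{1,\lambda+2\sqrt{\epsilon_2}\}\le4\sqrt{\epsilon_1\epsilon_2}+3\lambda .
\]

Put $\widetilde H=H-H_\Omega$, and let $(I_1,J_1)$ maximize $\widetilde H(I_1,J_1)-\lambda(|I_1|+|J_1|)$. Comparison with $([n],[n])$ shows that the entries of $\widetilde H$ outside $I_1\times J_1$ sum to at most $2\lambda n$. Therefore
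\begin{equation}\label{eq-core}
H(I_1,J_1)\ge\big(\gamma-2(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2-6\lambda\big)n .
\end{equation}
Deleting one index does not increase the objective. So $\widetilde H(\{i\},J_1)\ge\lambda$ for $i\in I_1$, and by symmetry $\widetilde H(\{j\},I_1)\ge\lambda$ for $j\in J_1$.

Draw $K$ independent uniform vertices, and list the pairs $(u,u)$ for the draws $u$ that lie in $J_1$. Over this sampling, the score \eqref{eq-mask} satisfies
\[
\E s(i,v)=\re\sum_{u\in J_1}\overline{\widetilde U_{i,u}}W'_{v,u},\qquad\Var s(i,v)\le\frac nK\sum_u|\widetilde U_{i,u}|^2|W'_{v,u}|^2\le\frac1{\eta K}.
\]
Since $W'$ is unitary and $\sum|\widetilde U_{i,u}|^2\le n$, summing the squared means and the first variance bound gives $\sum_{i,v}\E s(i,v)^2\le n+n^2/K$. Hence, for large $n$,
\[
\E|\Sigma|\le4\lambda^{-2}(n+n^2/K)\le\eta n^2/10 .
\]
For $i\in I_1$ we have $\E s(i,i)\ge\lambda$, so Chebyshev's inequality gives $\Pr((i,i)\notin\Sigma)\le4/(\eta K\lambda^2)\le\lambda/10$.

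By Markov's inequality, some list yields $\Sigma\in\mathcal S$ for which $I=\{i\in I_1:(i,i)\in\Sigma\}$ misses at most $\lambda n$ elements of $I_1$. Exchanging the roles of $I_1$ and $J_1$ gives $\Sigma'\in\mathcal S$ and $J\subset J_1$ in the same way. Then $(\xi\Id_I,\xi\Id_J)$ is a relaxed matching, and $H(I,J)\ge H(I_1,J_1)-2\lambda n$. Now apply \eqref{eq-core}. \qed

\subsection{Proof of Lemma~\ref{lem-sound}}

It suffices to treat one Gaussian component. The noncommutative Khintchine inequality \cite{Buc01} states that $\E\tr G^8\le105\tr((\E G^2)^4)$ for every centered Gaussian symmetric matrix $G$. Apply it to $G=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. By \eqref{eq-contraction} we get $\E\|X\|_8^8\le105$, and likewise for $Y$. Hence $\E\|X\|_8\|Y\|_8\le105^{1/4}<4$.

Next,
\[
\val-\E T(X,Y)=\re\tau\big((U'-U)^*\,\E[XW'Y^\top]\big)+\re\tau\big((W'-W)\,\E[Y^\top U^*X]\big).
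\]
For unit vectors $v,v'$, \eqref{eq-contraction} gives $|\E\,v^*XW'Y^\top v'|^2\le\E|X^\top v|^2\,\E|Y^\top v'|^2\le1$. So the first expectation has operator norm at most $1$, and the second does for the same reason. Lemma~\ref{lem-cayley}(1) completes the proof. \qed

\section{Supplementary proofs in Section~\ref{sec-lower}}

\subsection{Proof of Lemma~\ref{lem-unbiased}}\label{app-unbiased}

By eigenvalue rigidity \cite{EYY12}, whp $\|a\|_\infty\le2+n^{-1/2}$ and the spectral distribution of $a$ is within Kolmogorov distance $n^{-3/4}$ of the semicircle law. Fix such an $a$. The function $\phi$ has bounded variation, and it has semicircle mean zero by \eqref{eq-cheb}. So $|\tau(u)|\le n^{-1/2}$ for large $n$.

{\bf Step 1: Mixed moments.} For a diagonal matrix $z$ with $\|z\|_\infty\le1$, let $m_l(z)=\tau(zw^l)=\tau(z(uS)^l)$. Put $\ell=\lfloor n^{1/5}\rfloor$. We claim that
\begin{equation}\label{eq-moments}
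\E|m_l(z)|^2\le4/n\qquad\text{for }1\le l\le\ell .
\end{equation}

We use the Schwinger--Dyson method. Let $y=Sz(uS)^{l-1}u$, a word with $l$ occurrences of $S$, and let $\xi=e_ie_j^\top-e_je_i^\top$. The law of $S$ is invariant under $S\mapsto e^{t\xi}Se^{-t\xi}$. Differentiating $\E y_{i,j}$ at $t=0$ gives
\[
\E\sum_{y=y_1Sy_2}\big(y_1(\xi S-S\xi)y_2\big)_{i,j}=0 .
\]
Sum over $i,j$, using $\sum_{i,j}(X\xi Y)_{i,j}=\tr X\tr Y-\tr(XY^\top)$, and divide by $n^2$. This yields
\[
\E\sum_{y=y_1Sy_2}\big[\tau(y_1)\tau(Sy_2)-\tau(y_1S)\tau(y_2)\big]=O(l/n).
\]
The first occurrence of $S$ contributes $m_l(z)+O(1/n)$, since $|\tau(S)|\le1/n$. The others have $y_1=Sz(uS)^{j-1}u$ and $y_2=(uS)^{l-1-j}u$, for $1\le j<l$. Using $S^2=\Id$, we obtain
\[
\E m_l(z)=\sum_{j=1}^{l-1}\E\big[m_{j-1}(uz)\,m_{l-1-j}(u)-m_j(z)\,m_{l-j}(\Id)\big]+O(l/n).
\]

Let $\mu_l$ be the maximum of $n^{-1/2}$ and of $(\E|m_j(z)|^2)^{1/2}$ over all $z$ and $1\le j\le l$. Recall that $|m_0(u)|\le n^{-1/2}$. So every factor on the right has $L^2$-norm at most $\mu_{l-1}$, except for the single factor $m_0(uz)$, which is at most $1$. Moreover $m_l(z)$ is $2l$-Lipschitz in the rotation defining $S$, which we may take in $SO(n)$. By \eqref{eq-conc}, its standard deviation is $O(l/n)$. Hence
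\[
\mu_l\le\mu_{l-1}+2l\mu_{l-1}^2+Cl/n .
\]
Induction gives $\mu_l\le n^{-1/2}+(C+8)l^2/n\le2n^{-1/2}$ for $l\le\ell$, which proves \eqref{eq-moments}.

{\bf Step 2: Construction of $b$.} Let $z_k=f_k(a)/\|f_k(a)\|_\infty$. By \eqref{eq-moments}, the sum $\sum_{k=0}^D\sum_{l=1}^\ell|m_l(z_k)|$ has mean $O(n^{-0.28})$. Let $\mathcal G$ be the event that $a$ is as above and this sum is at most $n^{-1/5}$. Then $\Pr(\mathcal G)=1-o(1)$, and from now on we work on $\mathcal G$.

The Erd\H{o}s--Tur\'an inequality compares the fraction of eigenvalues of $w$ in an arc with the uniform measure of the arc. It bounds the difference by $C(\ell^{-1}+\sum_{l\le\ell}|m_l(\Id)|)\le Cn^{-1/5}$. Each set $\{h\le x\}$ is an arc. So the counting functions of the real symmetric matrix $h(w)$ and of $\Lambda$ differ by $O(n^{4/5})$. Lemma~\ref{lem-interlace} gives $b$ with the spectrum of $\Lambda$ and
\begin{equation}\label{eq-b}
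\rank(b-h(w))\le Cn^{4/5}.
\end{equation}
Also $\rank(\phi(h(w))-w)\le(\kappa/\pi+o(1))n$. With Lemma~\ref{lem-cayley}(1), this gives $\rank(\phi(b)-w)\le\kappa n$.

{\bf Step 3: Unbiasedness.} Let $g_k$ be the orthonormal polynomials of $\nu$. The support of $\nu$ is a compact interval on which its density is bounded below. Expanding in Legendre polynomials therefore gives $|g_k|\le CD$ on this interval for $k\le D$. Markov's inequality for polynomials then gives $|g_k'|\le CD^3$. The same two bounds hold for $f_k$ on $[-2-n^{-1/2},2+n^{-1/2}]$, because $f_k(2\cos t)=\sum_{j=0}^ke^{\ii(k-2j)t}$ for complex $t$. The Kolmogorov bounds for $a$ and $\Lambda$ now yield
\[
|\tau(f_j(a)f_k(a))-\mathbf 1_{j=k}|,\quad|\tau(g_j(b)g_k(b))-\mathbf 1_{j=k}|\ \le\ CD^4n^{-3/4}\qquad(0\le j,k\le D).
\]

For the cross terms let $1\le j,k\le D$. The function $g_k\circ h$ has mean zero on the circle, is bounded by $CD$, and is $CD^3$-Lipschitz. Its Fej\'er mean of degree $\ell$ approximates it uniformly within $CD^3\ell^{-1}\log\ell$. That mean has no constant term, and its coefficients are at most $CD$ in modulus. Since $\tau(z_jw^{-l})=\overline{m_l(z_j)}$, the definition of $\mathcal G$ gives
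\[
|\tau(f_j(a)\,g_k(h(w)))|\le CD^4n^{-0.19}.
\]
By \eqref{eq-b}, the matrix $g_k(b)-g_k(h(w))$ has rank at most $CDn^{4/5}$, and its operator norm is at most $CD$. So replacing $h(w)$ by $b$ changes the last trace by at most $CD^3n^{-1/5}$.

Finally, let $x_k$ and $x_{D+k}$ be $f_k(a)$ and $g_k(b)$ divided by their norms $\|\cdot\|_2$, which are $1+o(1)$. They satisfy Definition~\ref{def-unbiased} with $\theta=CD^4n^{-0.19}$, since $\|x_j\|_\infty^2\le CD^2\le\theta\sqrt n$. \qed

\subsection{Proof of Lemma~\ref{lem-quartic}}\label{app-quartic}

We use asymptotic freeness in the following form \cite{CS06}. Take two families of deterministic matrices of bounded norm, and conjugate one of them by a Haar orthogonal matrix. Then the expected normalized trace of a fixed word is within $o(1)$ of its value for free families, uniformly in the matrices. By \eqref{eq-conc}, the trace is within $n^{-1/4}$ of its mean except with probability $O(e^{-cn^{3/2}})$. This allows a union bound over all permutations.

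Under $\Qb$, condition on $A$. Both $A$ and $\phi_0(\Lambda)$ have normalized trace $o(1)$ whp. An alternating product of free centered elements has trace zero, which proves the claim for $\Qb$.

Under $\Pb$, take $\pi_*=\id$ and work on $\mathcal G$. Then $A=VxV^\top$ and $\phi_0(B')=VyV^\top$, where
\[
x=\rho a+\sqrt{1-\rho^2}\,Z',\qquad y=\phi_0(b),
\]
and $Z'$ is a GOE matrix independent of $(a,S,V)$. Whp $\|x\|_\infty\le3$, $\|y\|_\infty\le2$ and $\tau(x),\tau(y)=o(1)$. Approximating $\phi_0$ uniformly by polynomials of bounded degree and using Lemma~\ref{lem-unbiased}, we get $\tau(ay)=o(1)$. The freeness of $Z'$ from $(a,y)$ then gives
\[
\tau(xy)=o(1),\qquad\tau((xy)^2)=\rho^2\tau((ay)^2)+o(1).
\]

Condition on $(x,y)$, and expand the free value of $\tau((xP_\sigma yP_\sigma^\top)^2)$ over the noncrossing partitions of the four letters $x,y,x,y$ \cite[Theorem~14.4]{NS06}. Every such partition, other than the one with a single block, contains a singleton or a pair $\{x,y\}$. It therefore contributes $o(1)$. So, uniformly in $\sigma$,
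\[
\Phi(\sigma)=\zeta\,\tau(P_\sigma)^4+o(1),\qquad\text{where }\zeta=-\re\tau((xy)^2).
\]
Here $\tau(P_\sigma)=\ov(\sigma,\pi_*)$.

It remains to bound $\zeta$. We have $\|\phi(b)-w\|_1\le2\kappa$ and $|\int\phi\,d\nu|\le2\kappa/\pi$, so $\|y-w\|_1\le3\kappa$. Hence $|\tau((ay)^2)-\tau((aw)^2)|\le81\kappa$. By the freeness of $S$ from $a$, and by \eqref{eq-cheb},
\[
\tau((aw)^2)=\tau((auS)^2)=\tau(au)^2+o(1)=-\tfrac12+o(1).
\]
Thus $\zeta\ge\rho^2(\frac12-81\kappa)-o(1)\ge\rho^2/4$. \qed

\begin{thebibliography}{DGNN26}
\small
\bibitem[APS+17]{APS17} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin. Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799, version of 2017.
\bibitem[AH23]{AH23} T. Ameen and B. Hajek. Robust graph matching when nodes are corrupt. arXiv:2310.18543, 2023.
\bibitem[AGZ10]{AGZ10} G. Anderson, A. Guionnet and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
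\bibitem[ABT22]{ABT22} E. Araya, G. Braun and H. Tyagi. Seeded graph matching for the correlated Gaussian Wigner model via the projected power method. arXiv:2204.04099, 2022.
\bibitem[AFK02]{AFK02} S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.} 92, 2002.
\bibitem[BEH+22]{BAH22} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem[Buc01]{Buc01} A. Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319, 2001.
\bibitem[CL26]{CL26} X. Chen and S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728, 2026.
\bibitem[C\'S06]{CS06} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
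\bibitem[DGNN26]{DGNN26} A. Dahan, M. Grohe, D. Neuen and T. Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
\bibitem[DDL23]{DDL23} J. Ding, H. Du and Z. Li. Low-degree hardness of detection for correlated Erd\H{o}s--R\'enyi graphs. arXiv:2311.15931, 2023.
\bibitem[DL22]{DL22} J. Ding and Z. Li. A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677, 2022.
\bibitem[EYY12]{EYY12} L. Erd\H{o}s, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 2012.
\bibitem[FMWX23]{FMWX23} Z. Fan, C. Mao, Y. Wu and J. Xu. Spectral graph matching and regularized quadratic relaxations I, II. \emph{Found. Comput. Math.} 23, 2023.
\bibitem[GW09]{GW09} R. Goodman and N. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem[HJ13]{HJ13} R. Horn and C. Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2013.
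\bibitem[IS25]{IS25} M. Ivkov and T. Schramm. Fast, robust approximate message passing. \emph{STOC}, 2025.
\bibitem[IS26]{IS26} M. Ivkov and T. Schramm. Easy, robust approximate message passing for planted spike models. arXiv:2606.00500, 2026.
\bibitem[KKK19]{KKK19} S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem[KMW24]{KMW24} D. Kunisky, C. Moore and A. Wein. Tensor cumulants for statistical inference on invariant distributions. \emph{FOCS}, 2024.
\bibitem[KWB22]{KWB22} D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}, Springer, 2022.
\bibitem[Li24]{Li24} Z. Li. Robust random graph matching in dense graphs via an approximate message passing type algorithm. arXiv:2412.16457, 2024.
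\bibitem[NRV14]{NRV14} A. Naor, O. Regev and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. \emph{Theory Comput.} 10, 2014.
\bibitem[NS06]{NS06} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem[NSX26]{NSX26} X. Niu, T. Schramm and J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.
\bibitem[Pop83]{Pop83} S. Popa. Orthogonal pairs of $*$-subalgebras in finite von Neumann algebras. \emph{J. Operator Theory} 9, 1983.
\bibitem[RY20]{RY20} P. Raghavendra and M. Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\bibitem[Tho76]{Tho76} R. C. Thompson. The behavior of eigenvalues and singular values under perturbations of restricted rank. \emph{Linear Algebra Appl.} 13, 1976.
\bibitem[WXY22]{WXY22} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory} 68, 2022.
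\end{thebibliography}

\end{document}
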